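\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Size}{\operatorname{Size}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{A Bijective Proof of the Size Formulas for Markov Equivalence Classes of Directed Acyclic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The size of a Markov equivalence class measures how much of a causal graph is left undetermined by observational data. He and Yu show that a chordal graph extended by $m$ dominating vertices represents a class whose size is $m!$ times a polynomial in $m$, and they give recursive and explicit formulas for this size. Their proof depends on the theory of rooted essential graphs, on a product formula over chain components, and on the correctness of an edge orientation algorithm. In this paper, we prove the same formulas, for all chordal graphs, without these tools. We first give a bijection in which two DAGs exchange their orientations of the neighborhood of one vertex. Then we obtain the recursive formula by sorting DAGs according to their roots, and the explicit formula by one induction.
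\end{abstract}

\noindent\textbf{Keywords:} Directed acyclic graph; Markov equivalence class; Size formula; Bijective proof

\section{Introduction}

Directed acyclic graphs (DAGs) that imply the same conditional independencies form a Markov equivalence class, and the number of these DAGs is called the size of the class. This number appears in several parts of causal learning. For example, \citet{he2008active} use it to choose interventions, and \citet{maathuis2009estimating} study causal effects as they range over the members of a class.

\citet{he2015counting} count a class by dividing it according to the root of each DAG. They represent each part by a rooted essential graph, construct this graph with an algorithm called ChainCom, and multiply the sizes of its chain components. On this basis, \citet{he2016formulas} determine how the size changes when dominating vertices are added to a chordal graph. Their main theorem is a recursive formula in the number $m$ of added vertices. From it they deduce that the size is $m!$ times a polynomial in $m$, and they find the coefficients.

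Later work has concentrated on running time. \citet{talvitie2019} and \citet{ghassami2019} use memoization and clique trees, and \citet{ganian2020} add a special treatment of dominating vertices to the rooted recursion. \citet{wienobst2021,wienobst2023} reach polynomial time by fixing an initial clique in place of a root, and find the resulting components by lexicographic breadth-first search. However, the decompositions by roots and by cliques both count a sub-class by first working out which of its edges are forced and then multiplying over the undirected components. We know of no proof of the formula of He and Yu that avoids this step.

In this paper, we show that the step is unnecessary. The formula only needs a comparison between two rooted sub-classes, one with the dominating vertices and one without them. With the denominator cleared, this comparison says that two sets of \emph{pairs} of DAGs are equally large. We match the two sets by letting the members of each pair exchange the neighborhood of the root. The rest of the DAG is carried along unchanged, so we never need to know which forms it can take.

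Section~\ref{sec:pre} fixes the notation for classes and their sizes. Section~\ref{sec:formulas} states the exchange identity and the size formulas. In Section~\ref{sec:example}, we work through an example and compare our argument with earlier ones. Section~\ref{sec:conclusion} concludes, and the Appendix contains the complete proofs.

\section{Markov Equivalence Classes and Their Sizes}\label{sec:pre}

All graphs are finite and simple, and they may be disconnected. We write $\G_A$ for the subgraph of $\G$ induced on a vertex set $A$. A \emph{clique} is a possibly empty set of pairwise adjacent vertices. A vertex is \emph{dominating} if every other vertex is its neighbor. An undirected graph is \emph{chordal} if it has no induced cycle of length four or more. In a DAG, a \emph{root} is a vertex without parents, and a \emph{v-structure} is a pair of edges $x\to u\leftarrow y$ with $x$ and $y$ distinct and nonadjacent.

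Two DAGs are Markov equivalent exactly when their underlying undirected graphs and their v-structures agree \citep{verma1990equivalence}. The class represented by an undirected chordal graph $\G$ consists of its acyclic orientations without v-structures \citep{andersson1997characterization}. We take this as the definition, in the form
\[
[\G]=\{\text{acyclic orientations of $\G$ in which every parent set is a clique}\}.
\]
The \emph{$v$-rooted sub-class} $[\G]_v$ consists of the members of $[\G]$ in which $v$ is a root. In the notation of \citet{he2016formulas},
\[
\Size(\G)=\bigl|[\G]\bigr|,\qquad \Size(\G^{(v)})=\bigl|[\G]_v\bigr|.
\]
There, $\G^{(v)}$ is the rooted essential graph that represents $[\G]_v$; we use only the number. The null graph has one orientation and hence has size $1$. If $\D\in[\G]$, then $\D_A\in[\G_A]$, since subsets of cliques are cliques.

The vertices of a chordal graph can be ordered so that the earlier neighbors of each vertex form a clique \citep{fulkerson1965}. Therefore a chordal graph has positive size, and so do its induced subgraphs, which are again chordal. We use this only to know that the denominators in the statements below are not zero.

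\section{Formulas for sizes by exchanging neighborhoods}\label{sec:formulas}

In this section, we give the exchange identity in Section~\ref{sec:exchange}, and the recursive and explicit formulas that follow from it in Section~\ref{sec:size}.

\subsection{Exchange identity}\label{sec:exchange}

Let $\K$ be an undirected chordal graph over $V$, and let $N_v$ be the set of neighbors of $v$ in $\K$. For an integer $m\ge0$, the \emph{extended graph} $\K^{m+}$ is formed by adding a set $W_m$ of $m$ new vertices, adjacent to each other and to all of $V$. Define
\[
f(\K,m)=\Size(\K^{m+}).
\]
Deleting all dominating vertices of a connected chordal graph leaves what He and Yu call its \emph{core graph}. Thus, for a core graph $\K$, the function $f(\K,\cdot)$ gives the sizes for all graphs with that core. We do not require $\K$ to be a core graph.

In $\K^{m+}$, the neighbors of a vertex $v\in V$ induce the graph $(\K_{N_v})^{m+}$. The part of a $v$-rooted DAG that lies on these neighbors can be replaced by any member of $[(\K_{N_v})^{k+}]$, even when $k\ne m$. Keeping the part that was taken out makes the replacement reversible, and this gives the following identity.

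\begin{lemma}[Exchange]\label{lem:exchange}
For any $v\in V$ and any integers $m,k\ge0$,
\begin{equation}\label{eq:exchange}
\Size\bigl((\K^{m+})^{(v)}\bigr)\cdot f(\K_{N_v},k)
=\Size\bigl((\K^{k+})^{(v)}\bigr)\cdot f(\K_{N_v},m).
\end{equation}
\end{lemma}

\subsection{Size formulas based on the exchange identity}\label{sec:size}

With $k=0$, Lemma~\ref{lem:exchange} counts the members of $[\K^{m+}]$ that have a given root in $V$. Summing over all roots gives the main theorem.

\begin{theorem}[\citealp{he2016formulas}]\label{thm:recursive}
Let $\K$ be an undirected chordal graph over $V$. Then $f(\K,0)=\Size(\K)$, and for every integer $m\ge1$,
\begin{equation}\label{eq:recursive}
f(\K,m)=m\cdot f(\K,m-1)+\sum_{v\in V}f(\K_{N_v},m)\,\frac{\Size(\K^{(v)})}{\Size(\K_{N_v})}.
\end{equation}
\end{theorem}

To solve the recursion, define for $m\ge0$
\begin{equation}\label{eq:g}
g(\K,m)=\sum_{v\in V}\frac{f(\K_{N_v},m)}{m!}\,\frac{\Size(\K^{(v)})}{\Size(\K_{N_v})}.
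\end{equation}
He and Yu first establish the polynomial form of $f$ in a corollary and then compute its coefficients in a second theorem. One induction gives both results, so we state them together.

\begin{theorem}[\citealp{he2016formulas}]\label{thm:explicit}
Let $\K$ be an undirected chordal graph. Then $g(\K,m)$ and $f(\K,m)/m!$ are polynomials in $m$. Write $g(\K,m)=\sum_{i=1}^{d+1}\gamma_i m^{i-1}$ with $d\ge0$, and put $a_{ij}=(-1)^{j-i}\binom{j}{i-1}$ for $1\le i\le j$. For every integer $m\ge0$,
\begin{equation}\label{eq:explicit}
f(\K,m)=\Bigl(\beta_0+\sum_{i=1}^{d+1}\beta_i m^i\Bigr)\,m!,
\end{equation}
where $\beta_0=\Size(\K)$ and
\begin{equation}\label{eq:beta}
\beta_i=\frac{1}{a_{ii}}\Bigl(\gamma_i-\sum_{j=i+1}^{d+1}a_{ij}\beta_j\Bigr),\qquad i=d+1,d,\ldots,1.
\end{equation}
\end{theorem}

\section{Example and Comparison}\label{sec:example}

In this section, we illustrate the results on a small core graph and then relate our proof to earlier arguments. Nothing in this section is used in the proofs.

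\subsection{A path with four vertices}

Let $\K$ be the path $v_1-v_2-v_3-v_4$. Each vertex is the root of exactly one member of $[\K]$, and $\Size(\K)=4$. For the root $v_1$, that member is $v_1\to v_2\to v_3\to v_4$. The exchange replaces the neighborhood $\{v_2\}$ by any of the $(m+1)!$ orderings of the clique $\{v_2\}\cup W_m$, and it keeps the edge $v_3\to v_4$. This produces every $v_1$-rooted member of $[\K^{m+}]$. The edge $v_3\to v_4$ is forced, although neither of its ends is adjacent to the root. An orientation algorithm has to discover such edges, whereas the exchange only copies them.

The neighborhood of $v_2$ or $v_3$ consists of two isolated vertices. For this graph $g=2$, and so $f=(2m+1)\,m!$. Hence
\[
g(\K,m)=2(m+1)+2(2m+1)=6m+4.
\]
Equation~\eqref{eq:beta} gives $\beta_2=3$ and $\beta_1=7$, so $f(\K,m)=(3m^2+7m+4)\,m!$. This agrees with the fourth entry in Table~2 of \citet{he2016formulas}.

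\subsection{Comparison with earlier arguments}

The original proof of Theorem~\ref{thm:recursive} imports three results.
\begin{enumerate}
\item A rooted sub-class is represented by a rooted essential graph whose chain components are chordal \citep{he2015counting}.
\item The chain components can be oriented independently, so that the size is the product of their sizes \citep{andersson1997characterization,he2015counting}.
\item The algorithm ChainCom constructs the rooted essential graph correctly \citep{he2015counting}.
\end{enumerate}
It then follows ChainCom on $\K$ and on $\K^{m+}$ to show that both runs produce the same chain components beyond the neighborhood of the root. The later results of \citet{wienobst2021} could be used instead, but they again involve a product formula and a search procedure that finds its factors. Lemma~\ref{lem:exchange} replaces all three results and the comparison of the two runs, and its proof is a direct check of the definition of $[\G]$. In addition, the induction for Theorem~\ref{thm:explicit} replaces the repeated expansion of the recursion by which He and Yu prove the polynomial form.

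Several ingredients come from earlier work. Sorting by the root is due to \citet{he2015counting}. The fact that edges point away from the neighborhood of a root is one application of the first rule of \citet{meek1995}, and the resulting layers appear in the proof of \citet{he2016formulas}. The binomial calculation for Theorem~\ref{thm:explicit} is also theirs. The idea closest to the exchange is the observation of \citet[Proposition~1]{wienobst2021} that permuting an initial clique has no effect on the edges outside it. In our argument the replaced block need not be a clique, and it may change its number of vertices. This is what allows one bijection to compare two different graphs.

\section{Conclusion and discussion}\label{sec:conclusion}

We have proved the recursive and explicit size formulas of He and Yu for every chordal graph, connected or not, from one exchange between pairs of DAGs. The formulas therefore do not depend on the structure theory of essential graphs. That theory remains useful for evaluating the numbers $\Size(\K^{(v)})$ on large graphs, and our argument does not improve the running time of the known counting algorithms.

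\appendix
\section{Proofs of Results}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:exchange}}]
Let $R=V\setminus(N_v\cup\{v\})$ and $\D\in[\K^{m+}]_v$. An edge between $u\in N_v\cup W_m$ and $x\in R$ is directed as $u\to x$, since otherwise $v\to u\leftarrow x$ is a v-structure. So $\D$ has three layers,
\[
\{v\}\ \longrightarrow\ N_v\cup W_m\ \longrightarrow\ R,
\]
and all edges between layers point to the right. Thus $\D$ is determined by its restriction $X\in[(\K_{N_v})^{m+}]$ to the middle layer and its restriction $Z$ to $R$. Write $\D=\langle X,Z\rangle$.

For any $Y\in[(\K_{N_v})^{k+}]$, the layered orientation $\langle Y,Z\rangle$ of $\K^{k+}$ belongs to $[\K^{k+}]_v$. Indeed, it is acyclic because each layer is, and $v$ has no parents. The other parent sets are cliques for the following reasons.
\begin{itemize}
\item A vertex of the middle layer has as parents its parents in $Y$, which form a clique, together with $v$, which is adjacent to all of them.
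\item A vertex of $R$ has the same parents in $V$ as it has in $\D$, and these form a clique. Its other parents lie in $W_k$ and are dominating.
\end{itemize}
Consequently, the rule
\[
\bigl(\langle X,Z\rangle,\ Y\bigr)\ \longmapsto\ \bigl(\langle Y,Z\rangle,\ X\bigr)
\]
maps $[\K^{m+}]_v\times[(\K_{N_v})^{k+}]$ to $[\K^{k+}]_v\times[(\K_{N_v})^{m+}]$. The same rule with $m$ and $k$ interchanged is its inverse, and Equation~\eqref{eq:exchange} follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:recursive}}]
The value at $m=0$ holds by definition, so let $m\ge1$. Every member of $[\K^{m+}]$ has a root, because it is acyclic. It has only one: two roots would be nonadjacent, so both would lie in $V$, and they would form a v-structure with any vertex of $W_m$.

For $w\in W_m$, deleting $w$ is a bijection from $[\K^{m+}]_w$ to the class of the remaining copy of $\K^{(m-1)+}$, since restoring a dominating vertex as a root creates no cycle and keeps every parent set a clique. The roots in $W_m$ therefore contribute $m\cdot f(\K,m-1)$. By Lemma~\ref{lem:exchange} with $k=0$, a root $v\in V$ contributes $f(\K_{N_v},m)\Size(\K^{(v)})/\Size(\K_{N_v})$. Adding the contributions gives Equation~\eqref{eq:recursive}.
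\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:explicit}}]
We use induction on $|V|$. Each $\K_{N_v}$ is chordal and has fewer vertices than $\K$, so $g(\K,m)$ is a polynomial by Equation~\eqref{eq:g} and the induction hypothesis. When $V$ is empty, $g=0$ and no hypothesis is needed.

Let $P(m)=\sum_{j=0}^{d+1}\beta_jm^j$. Since $a_{ii}=i\ne0$, Equation~\eqref{eq:beta} says that $\sum_{j=i}^{d+1}a_{ij}\beta_j=\gamma_i$. The binomial theorem gives $m^j-(m-1)^j=\sum_{i=1}^{j}a_{ij}m^{i-1}$, and therefore
\[
P(m)-P(m-1)=\sum_{i=1}^{d+1}\gamma_im^{i-1}=g(\K,m).
\]
Dividing Equation~\eqref{eq:recursive} by $m!$ shows that $f(\K,m)/m!$ has the same differences for $m\ge1$. Both functions equal $\Size(\K)$ at $m=0$, so they agree for all $m\ge0$.
\end{proof}

\begin{thebibliography}{13}

\bibitem[Andersson et~al.(1997)]{andersson1997characterization}
S.~A. Andersson, D.~Madigan, and M.~D. Perlman.
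A characterization of Markov equivalence classes for acyclic digraphs.
\emph{The Annals of Statistics}, 25(2):505--541, 1997.

\bibitem[Fulkerson and Gross(1965)]{fulkerson1965}
D.~R. Fulkerson and O.~A. Gross.
Incidence matrices and interval graphs.
\emph{Pacific Journal of Mathematics}, 15(3):835--855, 1965.

\bibitem[Ganian et~al.(2020)]{ganian2020}
R.~Ganian, T.~Hamm, and T.~Talvitie.
An efficient algorithm for counting Markov equivalent DAGs.
In \emph{Proceedings of the 34th AAAI Conference on Artificial Intelligence}, 2020.

\bibitem[Ghassami et~al.(2019)]{ghassami2019}
A.~Ghassami, S.~Salehkaleybar, N.~Kiyavash, and K.~Zhang.
Counting and sampling from Markov equivalent DAGs using clique trees.
In \emph{Proceedings of the 33rd AAAI Conference on Artificial Intelligence}, 2019.

\bibitem[He and Geng(2008)]{he2008active}
Y.~He and Z.~Geng.
Active learning of causal networks with intervention experiments and optimal designs.
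\emph{Journal of Machine Learning Research}, 9:2523--2547, 2008.

\bibitem[He and Yu(2016)]{he2016formulas}
Y.~He and B.~Yu.
Formulas for counting the sizes of Markov equivalence classes of directed acyclic graphs.
arXiv:1610.07921, 2016.

\bibitem[He et~al.(2015)]{he2015counting}
Y.~He, J.~Jia, and B.~Yu.
Counting and exploring sizes of Markov equivalence classes of directed acyclic graphs.
\emph{Journal of Machine Learning Research}, 16:2589--2609, 2015.

\bibitem[Maathuis et~al.(2009)]{maathuis2009estimating}
M.~H. Maathuis, M.~Kalisch, and P.~B\"uhlmann.
Estimating high-dimensional intervention effects from observational data.
\emph{The Annals of Statistics}, 37(6A):3133--3164, 2009.

\bibitem[Meek(1995)]{meek1995}
C.~Meek.
Causal inference and causal explanation with background knowledge.
In \emph{Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence}, 1995.

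\bibitem[Talvitie and Koivisto(2019)]{talvitie2019}
T.~Talvitie and M.~Koivisto.
Counting and sampling Markov equivalent directed acyclic graphs.
In \emph{Proceedings of the 33rd AAAI Conference on Artificial Intelligence}, 2019.

\bibitem[Verma and Pearl(1990)]{verma1990equivalence}
T.~Verma and J.~Pearl.
Equivalence and synthesis of causal models.
In \emph{Proceedings of the 6th Conference on Uncertainty in Artificial Intelligence}, 1990.

\bibitem[Wien\"obst et~al.(2021)]{wienobst2021}
M.~Wien\"obst, M.~Bannach, and M.~Li\'skiewicz.
Polynomial-time algorithms for counting and sampling Markov equivalent DAGs.
In \emph{Proceedings of the 35th AAAI Conference on Artificial Intelligence}, 2021. Extended version: arXiv:2012.09679.

\bibitem[Wien\"obst et~al.(2023)]{wienobst2023}
M.~Wien\"obst, M.~Bannach, and M.~Li\'skiewicz.
Polynomial-time algorithms for counting and sampling Markov equivalent DAGs with applications.
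\emph{Journal of Machine Learning Research}, 24, 2023.

\end{thebibliography}

\end{document}
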